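# Weighted Sparsity for Generalized Networks with Side Columns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Weighted Sparsity Problem (WSP) asks for a matrix row-equivalent to a given one whose non-zeros have least total weight, where each non-zero is charged the weight of its column. McCormick and Chang studied it under a non-degeneracy assumption, the Matching Property (MP). They proved it NP-hard with three non-zeros per column and gave an algorithm for two, that is, for generalized networks. We ask what happens when only $k$ "side" columns have more than two non-zeros. Assuming (MP), we solve WSP in polynomial time for each fixed $k$, with exponent $O(k)$, and in $2^{O(k)}$ times polynomial time if each side column has three non-zeros. Under the Exponential Time Hypothesis neither $O(k)$ can be replaced by $o(k)$. A single side row, in contrast, makes WSP NP-hard.

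The case $k=0$ also needs a new method, since a $2\times4$ example shows that the earlier algorithm is not always optimal. Assuming (MP), we reduce this case to one Gomory–Hu tree and one minimum cut. For polynomially bounded integer weights this gives the optimal value and an implicit solution in almost-linear randomized time.

## 0. Introduction

A linear program often consists of a large network together with a few variables or constraints that do not fit it. Row operations can make such a constraint matrix sparser, and sparsity matters most in the columns that are most often basic. McCormick and Chang (1993), cited below as MC, modeled this as the

**Weighted Sparsity Problem (WSP):** Given a rational $m\times n$ matrix $A$ of full row rank and positive integer weights $w_j$, find a non-singular $T$ that minimizes
$$\sum_{j=1}^n w_j\cdot(\text{number of non-zeros in column } j \text{ of } TA).$$

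They work under the Matching Property (MP), which rules out accidental cancellation. With this assumption they place the boundary of tractability between two and three non-zeros per column. Their hard instances, however, are far from being networks. This leaves the question of whether WSP is tractable for matrices that are *nearly* generalized networks.

Call a column a **network column** if it has at most two non-zeros, and a **side column** otherwise. Say that $A$ has **one side row** if deleting some row leaves only network columns. The table gives our answers. Here $N$ is the input length and ETH is the Exponential Time Hypothesis.

| Assumptions | Algorithm | Lower bound |
|---|---|---|
| (MP), no side columns | one Gomory–Hu tree and one minimum cut, Thm 3.1 | |
| (MP), $k$ side columns with three non-zeros each | $2^{O(k)}N^{O(1)}$, Thm 4.2 | no $2^{o(k)}N^{O(1)}$ under ETH, Thm 5.1 |
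| (MP), $k\ge1$ side columns | $N^{O(k)}$, Thm 4.1 | no $f(k)N^{o(k)}$ under ETH, Thm 5.2 |
| (MP), one side row | | NP-hard, Thm 5.1 |
| no (MP), no side columns | | NP-hard, Prop 5.3 |

Polynomial solvability of the first line is asserted in MC's Theorem 4.2. We show in Section 1 that the algorithm given there can miss the optimum, so Theorem 3.1 also supplies a proof of their statement.

The closest other work concerns ordinary graphs. For a pure network, WSP is the minimum cut basis problem, which a Gomory–Hu tree solves (see Bunke et al. (2010)). Geelen and Kapadia (2018) and Cong, Xu and Zhao (2026) compute a minimum cocircuit in low-rank perturbations of graphic matroids. That corresponds to finding only the lightest row of $TA$. For general matrices, Gottlieb and Neylon (2010) show that even the unweighted problem is hard to approximate.

Section 1 collects the earlier results that we need. Section 2 proves an exchange lemma, which confines the search to one maximum weight basis. Section 3 applies it to generalized networks, and Section 4 combines it with submodular minimization to handle side columns. Section 5 proves the lower bounds, and Section 6 lists some open questions.

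## 1. Review of Previous Results

Write $a_j$ for column $j$ of $A$, and $\chi_U$ for the indicator vector of a row set $U$. A column **touches** $U$ if it has a non-zero in $U$. The **weight** of $y\in\mathbb R^m$ is
$$\|y\|=\sum\{w_j : y\cdot a_j\ne0\}.$$
Thus WSP asks for a basis of $\mathbb R^m$, the rows of $T$, of least total weight.

The network columns define a graph $G$ on the rows. A column with two non-zeros is an **edge**, and a column with one is a **partial edge**. Partial edges do not count as edges, and two parallel edges form a cycle. The following assumption is due to Hoffman and McCormick (1984).

**Matching Property (MP):** The rank of every submatrix of $A$ equals the largest number of its non-zeros that lie in distinct rows and distinct columns.

In particular, the square submatrix on the nodes and edges of a cycle is non-singular. The next lemma is a form of MC's Theorem 1.4.

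**Lemma 1.1:** Assume (MP). Let $y\ne0$ have support $U$, and let $Z$ be the set of columns that touch $U$ and are orthogonal to $y$. Then $A_{UZ}$ has independent columns. In particular $|Z|\le|U|-1$.

**Proof:** Take a minimum cover of the non-zeros of $A_{UZ}$ by rows $R$ and columns $C$. By König's theorem $R$ can be matched into $Z\setminus C$, so $A_{R,Z\setminus C}$ has independent rows. The columns of $Z\setminus C$ vanish on $U\setminus R$, so $y_RA_{R,Z\setminus C}=0$. Hence $R=\emptyset$ and $C=Z$, and the rank is $|Z|$. The rank is less than $|U|$ because $y_UA_{UZ}=0$. ∎

Consider a list of vectors, each with a **cost** at least equal to its weight. Call the list **sufficient** if every $y$ is spanned by listed vectors of cost at most $\|y\|$. The following is the usual greedy principle (see Coleman and Pothen (1986)).

**Proposition 1.2:** (a) Scanning a sufficient list by increasing cost, and keeping each vector that is independent of those already kept, solves WSP. (b) If $T$ is optimal, every $y$ is spanned by rows of $T$ of weight at most $\|y\|$.

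**Proof:** In (a), the $i$th vector kept costs at most the $i$th smallest weight in any basis. In (b), a heavier row occurring in the expansion of $y$ could be exchanged for $y$. ∎

**Proposition 1.3** (Gomory and Hu (1961)): Let $H$ be an undirected graph on $\{0,1,\dots,m\}$ with non-negative capacities. There is a tree on the same nodes such that deleting any tree edge $uv$ splits the nodes along a minimum $u$–$v$ cut of $H$.

The $m$ sides not containing $0$ are the **Gomory–Hu sets**. They form a laminar family. If $0\notin U$, then $\chi_U$ is a signed sum of the indicators belonging to the tree edges with exactly one end in $U$. So $\chi_U$ is spanned by indicators of Gomory–Hu sets whose cut capacity is at most that of $U$.

For generalized networks, MC's Global Tree Algorithm fixes a maximum weight matching of rows to columns. It then optimizes each row $i$, with $t_{ii}=1$, subject to keeping the matched entry non-zero. Consider
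$$w=(5,3,2,2),\qquad A=\begin{pmatrix}1&1&0&0\\1&0&1&1\end{pmatrix},$$
which has (MP). The unique maximum weight matching gives column 2 to row 1 and column 1 to row 2. The algorithm replaces row 1 by the difference of the rows, of weight 7, and keeps row 2, of weight 9. But the difference together with row 1 has total weight $7+8=15$.

The optimality proof in MC permutes the rows of an optimal $TA$ so that they contain the matching. As the example shows, this permutation may put a zero on the diagonal of $T$. The one-row algorithm and the hardness theorem of MC are not affected.

In Sections 2–4 we assume (MP), and we assume that the weights are distinct. The latter is harmless, since a solution that is optimal for the weights $n^3w_j+j$ is optimal for $w$.

## 2. Restricting the Search to a Maximum Weight Basis

This section concerns only the network columns, which need not have full row rank. Cancelling $c-1$ side columns takes $c$ degrees of freedom, so we shall work with subspaces as well as vectors. For a subspace $L\subseteq\mathbb R^m$, let $\omega(L)$ be the total weight of the network columns that are not orthogonal to $L$. Write $\omega(y)$ when $L$ is spanned by $y$.

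A tree $S$ in $G$, possibly a single node, has a **tree vector** $y_S$. Its support is the node set of $S$, it is orthogonal to the edges of $S$, and it is unique up to scale. A **$c$-forest** $F$ is a union of $c$ node-disjoint trees. Let $V(F)$ be its node set and $L(F)$ the span of its tree vectors, and put $\omega(F)=\omega(L(F))$. Then
$$\omega(F)=w(\text{network columns touching }V(F))-w(\text{edges of }F).\tag{2.1}$$
Indeed, the only other column touching $V(F)$ that could be orthogonal to $L(F)$ is an edge closing a cycle in one of the trees, and (MP) excludes this.

For a subspace $L$ with basis $y_1,\dots,y_c$, let $[L]=y_1\wedge\dots\wedge y_c$, which is defined up to scale. Contraction with a vector $a$ is given by
$$\iota_a(y_1\wedge\dots\wedge y_c)=\sum_i(-1)^{i-1}(y_i\cdot a)\;y_1\wedge\dots\wedge\widehat{y_i}\wedge\dots\wedge y_c .$$
It is linear both in $a$ and in its argument. If $a$ is orthogonal to $L$ then $\iota_a[L]=0$, and otherwise $\iota_a[L]=[L\cap a^\perp]$. The use of exterior products to replace a family of subspaces by a few representatives goes back to Lovász (1977).

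Let $M^*$ be the maximum weight independent set of network columns. By the greedy algorithm, every other network column is a linear combination of heavier columns of $M^*$. Each component of $M^*$ has no more columns than nodes. So it is a tree, a tree with one partial edge, or a connected graph with exactly one cycle.

The next lemma extends MC's Lemma 4.4 from one optimal vector to spans, and from lines to subspaces. Its proof is in the spirit of Horton's (1987) argument for cycle bases.

**Lemma 2.1:** For every $c$-dimensional subspace $L$, the product $[L]$ is a linear combination of products $[L(F)]$, where each $F$ is a $c$-forest with edges in $M^*$ and $\omega(F)\le\omega(L)$.

**Proof:** We use induction on $\omega(L)$. Consider the spanning subgraph formed by the network columns orthogonal to $L$. Every vector of $L$ vanishes on each component that contains a cycle or a partial edge. So $L$ lies in the span of the tree vectors of the other components. Expanding $[L]$ gives a combination of products $[L(F)]$ for $c$-forests with $\omega(F)\le\omega(L)$.

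Suppose that such an $F$ has an edge $e\notin M^*$. Deleting $e$ gives a $(c+1)$-forest. Its space $L'$ has $\omega(L')=\omega(F)+w_e$ by (2.1). Write $a_e=\sum_f\alpha_fa_f$, where each $f\in M^*$ is heavier than $e$. Then
$$[L(F)]=\iota_{a_e}[L']=\sum_f\alpha_f\,\iota_{a_f}[L'].$$
Each non-zero term belongs to a $c$-dimensional space $L'\cap a_f^\perp$ with
$$\omega(L'\cap a_f^\perp)\le\omega(F)+w_e-w_f<\omega(L).$$
The induction hypothesis applies to these spaces. ∎

## 3. Generalized Networks Need Only One Gomory–Hu Tree

**Theorem 3.1:** Assume (MP) and at most two non-zeros per column. The optimal value of WSP, and a description of an optimal $T$, can be found with one Gomory–Hu tree and one minimum cut in graphs with $O(n)$ edges, plus $O(n\log n)$ further operations. The matrix $T$ can be written out from the description in $O(m^2)$ arithmetic operations.

For polynomially bounded weights, the two graph computations take $n^{1+o(1)}$ randomized time (Abboud et al. (2023), Chen et al. (2022)).

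Obtain a spanning forest $F^*$ from $M^*$ by deleting its partial edges and the lightest edge of each cycle. Scale the rows of $A$ so that the two non-zeros of every edge of $F^*$ sum to zero. Define
$$g(U)=w(\text{edges of }F^*\text{ with exactly one end in }U)+w(\text{columns outside }F^*\text{ touching }U).\tag{3.1}$$
Then $\|\chi_U\|\le g(U)$, and by (2.1) equality holds when $U$ is the node set of a subtree of $F^*$.

The function $g$ is the cut function of an *undirected* graph $H$ with one extra node $0$. Keep the edges of $F^*$, and turn a partial edge at $u$ into an edge $u0$, using weights as capacities. Replace each remaining edge $e=uv$ by a triangle on $u,v,0$ with capacities $w_e/2$.

The cuts of $H$ do not quite suffice when $M^*$ has cycles. Let $Q$ be such a cycle, with lightest edge $e_0$. Call $U$ **admissible** for $Q$ if

1. $U$ contains the nodes of $Q$ and lies in their component of $M^*$, and
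2. no edge of $F^*$ heavier than $e_0$ has exactly one end in $U$.

Let $U_Q$ be the smallest minimizer of $g$ among admissible sets. It is connected in $F^*$, since its component containing $Q$ is admissible and has no larger $g$.

Fix one end of $e_0$. For each edge $e\ne e_0$ of $Q$, let $D_e$ be the node set of the component of $F^*-e$ containing that end. For admissible $U$ put
$$y(U,e)=\chi_U+\gamma\,\chi_{U\cap D_e},$$
where $\gamma$ makes this vector orthogonal to $e_0$. The number $\gamma$ depends only on $Q$, and it is non-zero by (MP). We have
$$\|y(U,e)\|\le g(U)-w_{e_0}+w_e.\tag{3.2}$$

**Lemma 3.2:** The following list is sufficient: the vectors $\chi_W$ for the Gomory–Hu sets $W$ of $H$, with costs $g(W)$, and the vectors $y(U_Q,e)$, with costs $g(U_Q)-w_{e_0}+w_e$.

**Proof:** By Lemma 2.1 with $c=1$ and induction on weight, we need only treat a tree vector $y_S$, with $S\subseteq M^*$, that is not a combination of strictly lighter vectors. Let $U$ be the node set of $S$. If $S\subseteq F^*$, then $y_S=\chi_U$ has weight $g(U)$, and Proposition 1.3 applies.

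Otherwise $S$ contains the lightest edge $e_0$ of a cycle $Q$. Deleting $e_0$ leaves two trees $S_1,S_2$, whose vectors span a plane $L'$. Every column $f$ that is heavier than $e_0$ and not orthogonal to $L'$ gives a line $L'\cap a_f^\perp$ that is lighter than $y_S$. Two distinct such lines would span $y_S$, so all of them coincide.

A column touching only $S_1$ gives the line of $y_{S_2}$, and vice versa. An edge between $S_1$ and $S_2$ gives a line different from both. Now $S$ meets $Q$ in a path through $e_0$. If this path missed a node of $Q$, the two edges of $Q$ leaving it would give different lines. So $S$ contains all of $Q$ except one edge $e$, which joins $S_1$ to $S_2$. It follows that no edge heavier than $e_0$ has exactly one end in $U$. Thus $U$ is admissible and connected in $F^*$. Moreover $y_S=y(U,e)$ up to scale, and (3.2) holds with equality by (2.1).

The cost of $y(U_Q,e)$ is therefore at most $\|y_S\|$. The difference $y(U,e)-y(U_Q,e)$ is a combination of vectors $\chi_P$, where $P$ is a component in $F^*$ of $U\setminus U_Q$ or of $U_Q\setminus U$.

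Take $P\subseteq U\setminus U_Q$. Since $U_Q$ is connected, at most one edge of $F^*$ joins $P$ to $U_Q$, and that edge is lighter than $e_0$. Every other column counted in $g(P)$ is counted in $g(U)$, which also counts $e_0$. Hence $g(P)<g(U)$. In the same way $g(P)<g(U_Q)\le g(U)$ when $P\subseteq U_Q\setminus U$. Since $g(U)<\|y_S\|$, Proposition 1.3 applies to each $\chi_P$. ∎

**Proof of Theorem 3.1:** Under (MP), a set of columns is independent exactly when each of its components has no more columns than nodes. So sorting and union–find produce $M^*$.

Each $U_Q$ is a minimum cut in a contraction of $H$. Contract $Q$ and the edges of $F^*$ in its component that are heavier than $e_0$, and merge all nodes outside that component with $0$. These graphs have $O(n)$ edges in total. Identifying their sources and their sinks gives a single minimum cut problem.

It remains to run the greedy algorithm quickly. The vector $\chi_{U_Q}$ is spanned by listed vectors that are strictly cheaper than $y(U_Q,e)$. So replacing $y(U_Q,e)$ by $\chi_{U_Q\cap D_e}$, at the same cost, does not change the greedy choices. The list now consists of the indicators of two laminar families.

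Form a graph $\Gamma$ with a root and one node for each listed set. Represent each set by an edge from its node to its parent in its own family, or to the root if it is maximal. For each row $v$, identify the nodes of the smallest sets containing $v$ in the two families, using the root when there is no such set.

A relation $\sum\alpha_W\chi_W=\sum\alpha_{W'}\chi_{W'}$ between the two families is the same thing as a potential on $\Gamma$ that vanishes at the root. The coefficient of a set is the difference of potentials across its edge. So a sublist is independent exactly when the remaining edges connect $\Gamma$. The greedy basis is therefore the complement of a maximum cost spanning tree of $\Gamma$.

The two families, stored as rooted trees, and the chosen sublist describe $T$. Each row can be written out in $O(m)$ operations. ∎

In the example of Section 1, the Gomory–Hu sets are $\{1,2\}$ and $\{1\}$, with capacities 7 and 8.

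## 4. WSP is Polynomial for a Fixed Number of Side Columns

**Theorem 4.1:** Assuming (MP), WSP with $k$ side columns can be solved in time $3^k(m+1)^{3k+3}N^{O(1)}$.

**Theorem 4.2:** Assuming (MP), if the $k$ side columns have non-zeros in only $s$ rows, WSP can be solved in time $2^{O(k+s)}N^{O(1)}$. This is $2^{O(k)}N^{O(1)}$ when every side column has three non-zeros.

Lemma 2.1 leaves exponentially many forests, and two more lemmas will reduce their number. The first adapts the argument of Nägele, Sudakov and Zenklusen (2019) for submodular minimization under congruency constraints.

**Lemma 4.3:** Let $g$ be submodular on the subsets of a finite set $V$. For disjoint $I,J$, let $U(I,J)$ be the smallest minimizer of $g$ subject to $I\subseteq U\subseteq V\setminus J$. Let $\Phi(U)$ be a vector whose coordinates are polynomials of degree at most $c$ in $\chi_U$. Then every $\Phi(U_0)$ is spanned by vectors $\Phi(U(I,J))$ with $|I|,|J|\le c$ and $g(U(I,J))\le g(U_0)$.

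**Proof:** If not, some linear combination $p$ of the coordinates of $\Phi$ vanishes on all these sets but not on $U_0$. We obtain a contradiction by showing that the minimum of $g$ subject to $p\ne0$ is attained at some $U(I,J)$ with $|I|,|J|\le c$. Add a tiny positive modular function to $g$ so that all its values are distinct. This preserves strict inequalities and the sets $U(I,J)$.

Let $U$ minimize $g$ subject to $p(U)\ne0$. For $I\subseteq U$ with $|I|\le c$, let $W_I$ minimize $g$ over the sets between $I$ and $U$. Suppose that no $W_I$ equals $U$. For every $W\subseteq U$,
$$g(W\cap W_I)\le g(W)+g(W_I)-g(W\cup W_I)\le g(W).$$
So every intersection of one or more of the $W_I$ has value less than $g(U)$, and $p$ vanishes on it.

A monomial of degree at most $c$ equals 1 on $U$ exactly when it equals 1 on some $W_I$. Applying inclusion–exclusion to each monomial gives
$$p(U)=\sum_{\mathcal I\ne\emptyset}(-1)^{|\mathcal I|+1}\,p\Big(\bigcap_{I\in\mathcal I}W_I\Big)=0,$$
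which is false. Thus $U$ minimizes $g$ between $I$ and $U$ for some $I$ with $|I|\le c$.

Complementation preserves submodularity and degree. So $U$ also minimizes $g$ between $U$ and $V\setminus J$ for some $J$ with $|J|\le c$. For any $W$ between $I$ and $V\setminus J$ we then have
$$g(W)\ge g(W\cap U)+g(W\cup U)-g(U)\ge g(U).$$
Hence $U=U(I,J)$. ∎

**Lemma 4.4:** With at most $(m+1)^{3c}$ minimum cuts one can list at most that many $c$-dimensional subspaces with the following property. For every $c$-dimensional $L$, the product $[L]$ is spanned by products $[L']$ of listed spaces with $\omega(L')\le\omega(L)$.

**Proof:** The columns of $M^*$ are independent, so we can match them to distinct nodes that they touch. For a set $R$ of $c$ nodes, delete from $M^*$ the columns matched to $R$. A remaining component with $\nu$ nodes, $\rho\ge1$ of them in $R$, has at most $\nu-\rho$ columns. So it is a tree and $\rho=1$. These components form a $c$-forest $D$, with tree vectors $d_1,\dots,d_c$.

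For $R\subseteq U\subseteq V(D)$, let $d_i^U$ be $d_i$ with its entries outside $U$ set to zero. Let $L_R(U)$ be the span of $d_1^U,\dots,d_c^U$. Define $g_R$ as in (3.1), with $D$ in place of $F^*$ and counting only network columns. Then $g_R$ is a cut function and $\omega(L_R(U))\le g_R(U)$. The coordinates of $d_1^U\wedge\dots\wedge d_c^U$ have degree at most $c$ in $\chi_U$. For each $R$, list the spaces $L_R(U)$ for the sets supplied by Lemma 4.3 on the ground set $V(D)\setminus R$.

By Lemma 2.1 it suffices to treat $L=L(F)$ with $F\subseteq M^*$. Each tree of $F$ has exactly one node that is not matched to an edge of that tree. Let $R$ consist of these nodes. The trees of $F$ are then subtrees of distinct trees of $D$. So $L(F)=L_R(V(F))$, and $g_R(V(F))=\omega(F)$ by (2.1). Lemma 4.3 finishes the proof. ∎

**Proof of Theorem 4.1:** Enumerate the $3^k$ pairs $(K_0,K_1)$ of disjoint sets of side columns. We shall avoid the columns of $K_0$ and cancel those of $K_1$.

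For each pair, delete the rows that $K_0$ touches, which preserves (MP). Apply Lemma 4.4 to the remaining network with $c=|K_1|+1$. For each space $L'$ obtained, list the vector $\iota_{K_1}[L']$, where $\iota_{K_1}$ contracts with all columns of $K_1$ in turn. This vector lies in $L'$ and is orthogonal to $K_0\cup K_1$. It is computed from $c$ determinants of order $c-1$, and its entries have polynomial length. Take its weight as its cost.

To see that the list is sufficient, let $y\ne0$, with $U$ and $Z$ as in Lemma 1.1. Let $K_0$ be the side columns that do not touch $U$, and let $K_1$ be the side columns in $Z$. By Lemma 1.1, for each $j\in K_1$ there is a vector $z_j$ supported in $U$ that has $z_j\cdot a_j=1$ and is orthogonal to the rest of $Z$. Let $L$ be spanned by $y$ and the $z_j$. Then
$$\dim L=|K_1|+1,\qquad \omega(L)=\omega(y),\qquad \iota_{K_1}[L]=y\ \text{ up to scale}.\tag{4.1}$$

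Expand $[L]$ by Lemma 4.4 and apply $\iota_{K_1}$. This writes $y$ as a combination of listed vectors $y'$ with $\omega(y')\le\omega(y)$. Each $y'$ is orthogonal to every side column to which $y$ is orthogonal, so $\|y'\|\le\|y\|$. Proposition 1.2 now solves WSP. ∎

When the side columns touch few rows, we can avoid guessing $R$, and we need Lemma 4.3 only in degree one.

**Proof of Theorem 4.2:** Take $y$, $K_0$, $K_1$ and the reduced network as in the last proof. By (4.1) and Lemma 2.1, $y$ is a combination of vectors $z\in L(F)$ orthogonal to $K_1$, where $F\subseteq M^*$ and $\omega(F)\le\omega(y)$. It suffices to span each such $z$ by listed vectors that are orthogonal to $K_0\cup K_1$ and have $\omega$ at most $\omega(F)$.

Call a node **terminal** if a side column touches it. In the components of $M^*$ that contain terminals, ignore partial edges and repeatedly prune non-terminal leaves. Call a surviving node **key** if it is terminal or has degree at least three. All surviving leaves are terminal, and no component has more edges than nodes. So there are at most $2s$ key nodes, and the surviving edges form at most $2s$ **links**. A link is a path whose ends, possibly equal, are key and whose inner nodes are not.

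*Step 1 (Trees without key nodes).* The vector of such a tree of $F$ touches no side column. It is spanned as required by the list of Lemma 4.4 for $c=1$, taken with all terminal rows deleted. So we may assume that every tree of $F$ contains a key node. Then $z$ is determined by $F$ and by its restriction $\xi$ to the key nodes, and it is linear in $\xi$.

Call a link **kept** if it lies in $F$. Suppose that an edge $e\in M^*\setminus F$ has both ends in $V(F)$. Each end is joined within $F$ to a key node, so $e$ lies on a link whose other edges are all in $F$. Call that link **broken** at $e$.

*Step 2 (Fixing the breaks).* Move the break of one link to another of its edges, keeping $V(F)$ and $\xi$ fixed. This changes $z$ only on the inner nodes of that link and on the trees hanging from them. Changes on different links therefore add.

It follows that $z$ is a combination of the vector with every break at the lightest edge of its link, and the vectors obtained from that one by returning a single break to its original place. By (2.1) none of these forests has larger $\omega$ than $F$. So we may assume that all breaks but at most one are at lightest edges.

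Let $X$ consist of the breaks and one fixed edge from each kept link. We enumerate the key nodes in $V(F)$, the kept and broken links, and $X$. There are $2^{O(s)}m$ possibilities. Each determines a linear space containing $\xi$. It consists of the vectors on the chosen key nodes that are orthogonal to $K_1$ and that extend along every kept link to be orthogonal to its edges. By linearity we may let $\xi$ run through a basis of this space.

*Step 3 (A cut function).* Let $\Omega$ be the set of simple paths in $M^*\setminus X$ that start at a chosen key node and contain no other key node. One-node paths are included. Each node is the last node $v(P)$ of at most two paths $P\in\Omega$, so $|\Omega|\le2m$. Extend $\xi$ along $P$ so as to be orthogonal to its edges, and let $d(P)$ be the resulting value at $v(P)$.

Consider the sets $W\subseteq\Omega$ that contain all one-node paths and all paths running along kept links. Define
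$$z(W)=\sum_{P\in W}d(P)\,\chi_{\{v(P)\}}.$$
This vector equals $\xi$ on the key nodes, so it is orthogonal to $K_0\cup K_1$. It is also orthogonal to the edges of $X$ on kept links.

For an edge $e\in M^*\setminus X$ at $v(P)$, the **neighbor of $P$ across $e$** is $P$ shortened or extended by $e$, provided that this is in $\Omega$. Let $g(W)$ be the sum of two kinds of charges:

- $w_e$ for each such pair $(P,e)$ where $P\in W$ has no neighbor across $e$ in $W$;
- the weight of each remaining network column that touches $\{v(P):P\in W\}$, except for the edges of $X$ on kept links.

The contributions of two neighbors to $z(W)\cdot a_e$ cancel, so $\omega(z(W))\le g(W)$. The function $g$ is a cut function plus a coverage function. It is therefore submodular, and it can be minimized by a minimum cut with one auxiliary node per column.

Let $W_F$ consist of the paths of $\Omega$ that lie in $F$. Each component of $F\setminus X$ has exactly one key node, so every node of $V(F)$ ends exactly one path of $W_F$. Hence $z(W_F)=z$. By Step 1, an edge of $M^*$ outside $F\cup X$ has at most one end in $V(F)$. So no column is charged twice, and $g(W_F)=\omega(F)$.

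Lemma 4.3 with $c=1$ now spans $z$ as required, using a list of $O(m^2)$ vectors $z(W)$. Over all choices we list $2^{O(k+s)}m^3$ vectors, and Proposition 1.2 applies. ∎

## 5. One Side Row is NP-Hard, and the Exponents Have the Right Order

By Proposition 1.2(b), an optimal $T$ contains a lightest non-zero vector. For each $i$ it also contains a lightest vector with $y_i\ne0$. It is therefore enough to make one of these hard to find.

We use two known consequences of ETH. Max Cut on $\nu$ nodes has no $2^{o(\nu)}$ algorithm, by Impagliazzo, Paturi and Zane (2001) and the standard linear-size reductions. Finding a $c$-clique among $\nu$ nodes has no $f(c)\nu^{o(c)}$ algorithm (Chen et al. (2006)).

We shall supply explicit entries with (MP). In a network, give the $j$th edge the entries $1$ and $p_j$, the $j$th prime, and give each partial edge the entry $1$. The determinant of a cycle is a sum or difference of products of disjoint sets of primes, so it is non-zero. A minor with a perfect matching is, up to sign, a product of non-zero entries and cycle determinants. So the network has (MP).

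The remaining entries will be powers of an integer $x$. We need only check that every minor with a perfect matching is a non-zero polynomial in $x$. Its coefficients are integers of absolute value at most $m!\,p_n^m$, so $x=1+m!\,p_n^m$ is not a root.

**Theorem 5.1:** WSP is NP-hard with (MP) and one side row. Under ETH it has no $2^{o(k)}N^{O(1)}$ algorithm, even with (MP) and three non-zeros in each of the $k$ side columns.

**Proof:** Let $(V,E)$ be an instance of Max Cut, with $V=\{1,\dots,k\}$. Take a row $0$, and rows $v^+,v^-$ for each $v\in V$. The columns are:

- for each $v$, a heavy column touching $0,v^+,v^-$, of weight $k+2|E|+1$;
- a partial edge of weight 1 at each $v^+$ and each $v^-$;
- for each $uv\in E$, edges $u^+v^-$ and $u^-v^+$ of weight 1.

Deleting row 0 leaves a network. Put $x^v$ in row 0 of the heavy column of $v$. Expanding minors along row 0 verifies (MP).

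A choice $U$ of one sign for each $v$ defines a cut. Let $t(U)$ be the number of edges of weight 1 touching $U$. Then $t(U)$ is $2|E|$ minus the size of the cut. Using the rows of $U$ to cancel the heavy columns in row 0 gives a vector of weight at most $k+t(U)$.

Conversely, a lightest $y$ with $y_0\ne0$ must be orthogonal to all heavy columns. So the rest $U'$ of its support contains some choice of signs $U$. By Lemma 1.1, at most $|U'|-k$ other columns touching $U'$ are orthogonal to $y$. Therefore
$$\|y\|\ge|U'|+t(U')-(|U'|-k)\ge k+t(U).$$
The least weight is thus $k+2|E|$ minus the size of a maximum cut. ∎

**Theorem 5.2:** Under ETH, WSP with (MP) and $k$ side columns has no $f(k)N^{o(k)}$ algorithm for any computable $f$.

**Proof:** Take a simple graph on $\{1,\dots,m\}$ in which we seek a clique of size $c=k+1\le m$. Use its edges as network columns of weight 1, and add a partial edge of weight $m-\deg(v)\ge1$ at each node $v$. Add $k$ side columns of weight $cm+1$, with entry $x^{vj}$ in row $v$ of side column $j$.

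Consider a minor with a perfect matching that uses $r$ side columns. Its network part has exactly $r$ components that are trees without partial edges. The non-zero terms of the Laplace expansion along the side columns choose one row from each of these trees. The highest power of $x$ arises in only one way: take the largest row of each tree, and pair these rows with the side columns in increasing order. This verifies (MP).

Let $e(U)$ be the number of edges inside $U$. Every $c$-set $U$ supports a non-zero vector orthogonal to the side columns, and that vector has weight at most $cm-e(U)$.

Conversely, a lightest non-zero $y$ is orthogonal to all side columns. By Lemma 1.1 its support $U'$ has at least $c$ nodes, and at most $|U'|-c$ edges touching $U'$ are orthogonal to $y$. For any $c$-set $U\subseteq U'$, the partial edges at $U'\setminus U$ make up for this saving. So $\|y\|\ge cm-e(U)$. The least weight is therefore $cm-\binom c2$ exactly when there is a $c$-clique. ∎

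Finally, (MP) cannot simply be dropped, even from Theorem 3.1.

**Proposition 5.3:** Without (MP), WSP is NP-hard for a pure network matrix with one additional column that has two entries equal to 1 and no other non-zeros.

**Proof:** Finding a lightest edge set that separates three given nodes $r_0,r_1,r_2$ of a connected graph is NP-hard (Dahlhaus et al. (1994)). Take the node–arc incidence matrix without row $r_0$, and set $y_{r_0}=0$. Add a very heavy column with ones in rows $r_1$ and $r_2$.

A lightest $y$ with $y_{r_1}\ne0$ has $y_{r_2}=-y_{r_1}$. It takes three different values at the given nodes, so the arcs not orthogonal to it separate them. Conversely, any separating set gives such a vector of no larger weight, with values $0$, $1$ and $-1$. ∎

## 6. Conclusions and Extensions

Under (MP), WSP on generalized networks stays polynomial after adding any fixed number of columns, and becomes NP-hard after adding one row. A pure network does not tolerate even one added column. The difference lies in (2.1). When no cycle is singular, releasing one edge of a forest creates exactly one new non-zero column, and the exchange in Lemma 2.1 pays for it.

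Our lower bounds determine the exponents in Theorems 4.1 and 4.2 only up to constant factors, and we do not know the best constants. We also do not know whether the almost-linear bound of Section 3 survives a single side column. The algorithms have not been implemented. The one in Section 3 is the natural first candidate, since it chooses its solution from the pattern and the weights alone, using standard graph routines.
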